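# The Worst-Case Complexity of Exact Subspace Minimization with Finite-Difference Gradients in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's derivative-free framework minimizes the objective over subspaces that contain a finite-difference gradient. Its complexity bounds do not depend on the subspaces. We determine, up to absolute constants, how much the subspaces can improve these bounds when the subproblems are solved exactly. The answer depends on a scaled difference step $\alpha$. For strongly convex functions with condition number $\kappa$, limited memory subspaces with enough memory gain a digit in $O(\alpha^2\kappa+\sqrt\kappa)$ iterations. In high dimension, no deterministic rule that explores few new directions per iteration does better, whatever its memory. Acceleration is therefore possible exactly when $\alpha=O(\kappa^{-1/4})$, whereas the step proposed with the framework keeps $\alpha$ constant. We also obtain matching bounds for convex and nonconvex functions. The lower bounds hold for central differences, and for forward differences if each subspace retains the previous approximate gradient and step. They require the sufficient decrease parameter to be at most the Lipschitz constant, and the hard function is scaled to the initial radius.

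## 1 Introduction

We study the problem
$$\min\{f(x): x\in\mathbb R^n\}$$
when only values of $f$ are available. The following assumption is in force throughout.

**Assumption 1.1.** The infimum $f_*$ of $f$ is finite, and $f$ has an $L$-Lipschitz gradient.

For iterates $\{x_k\}$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and
$$\Delta=f_0-f_*,\qquad K_\epsilon=\min\{k:\|g_k\|\le\epsilon\}.$$
In the convex case, we suppose that every point of $\{f\le f_0\}$ lies within distance $R$ of a minimizer. If $f$ is $\mu$-strongly convex, we put $\kappa=L/\mu$.

Zhang [13] proposes a framework that maintains a radius $\delta_k$ and computes an approximate gradient with error at most $\zeta\delta_k$. It searches a subspace containing this vector, and it updates the radius by testing for a decrease of $\eta\delta_k^2$. For fixed $L$ and $\eta$, the bounds on $K_\epsilon$ sketched in [13] are of order $1+\zeta^2$ times $\epsilon^{-2}$, $\epsilon^{-1}$ and $|\log\epsilon|$ in the nonconvex, convex and strongly convex cases. They come from a safeguarding gradient step and give no credit to the subspace.

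We ask how much a well-chosen and fully explored subspace can improve them. With $\alpha=\zeta/\sqrt{\eta L}$, the answer is the quantity $B$ in Table 1.

| Class | Accuracy ratio $\Gamma$ | Iteration complexity $B$ |
|---|---|---|
| nonconvex | $L\Delta/\epsilon^2$ | $(1+\alpha^2)\Gamma$ |
| convex | $LR/\epsilon$ | $(\alpha+\alpha^2)\Gamma+\Gamma^{2/3}$ |
| strongly convex | $L\Delta/\epsilon^2$ | $(\alpha^2\kappa+\sqrt\kappa)\log\Gamma$ |

*Table 1: Worst-case order of $K_\epsilon$, under the hypotheses of Proposition 3.1 and Corollary 4.6.*

Section 3 proves $K_\epsilon=O(B)$ for limited memory subspaces with memory of order $\alpha^{-2}$. Section 4 contains the main result, a matching lower bound for deterministic subspace rules in high dimension, under the conditions given in the abstract. All function values in the example are exact, and the gradient errors are the actual truncation errors of the differences. Section 5 discusses earlier work.

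## 2 The framework and its subspace rules

Algorithm 2.1 is [13, Algorithm 3.1] with finite differences and exact subproblem solutions. We denote the coordinate vectors by $e^i$, and we suppose that the minimizers in Step 3 exist.

> **Algorithm 2.1.** Input: $x_0\in\mathbb R^n$ and $\delta_0,\eta,\tau>0$. For $k=0,1,2,\dots$:
>
> 1. Set $h_k=\tau\delta_k$. Compute $\hat g_k$ by forward differences from the values $f(x_k+h_ke^i)$, or by central differences from the values $f(x_k\pm h_ke^i)$. The same formula is used for all $k$.
> 2. Select a subspace $\mathcal S_k$ containing $\hat g_k$.
> 3. Let $x_{k+1}$ be a global minimizer of $f$ on $x_k+\mathcal S_k$.
> 4. Call the iteration successful if $\|\hat g_k\|\ge\eta\delta_k$ and $f_k-f_{k+1}\ge\eta\delta_k^2$. Set $\delta_{k+1}=2\delta_k$ after a success and $\delta_{k+1}=\delta_k/2$ after a failure.

Both difference formulas satisfy
$$\|\hat g_k-g_k\|\le\zeta\delta_k \tag{2.1}$$
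with $\zeta=\tau\sqrt nL/2$. For this $\zeta$,
$$\alpha^2=\frac{\zeta^2}{\eta L}=\frac{\tau^2nL}{4\eta}. \tag{2.2}$$
The limited memory quasi-Newton subspace of [13] is
$$\operatorname{span}\{\hat g_k,\dots,\hat g_{k-m},\,s_{k-1},\dots,s_{k-m}\}, \tag{2.3}$$
where negative indices are omitted. We allow $0\le m\le\infty$.

The lower bound covers a much larger class of choices.

**Definition 2.1.** A *rule of width $d$* is a deterministic procedure for Step 2 of the following kind.

(a) In each iteration, it may pick up to $d$ arbitrary vectors of $\mathbb R^n$, one after another. The *explored space* $\mathcal E$ is the span of all vectors picked and all approximate gradients computed so far.

(b) Each decision may depend on the problem constants, on everything computed so far in Step 1, and on the entire restriction of $f$ to the current $x_0+\mathcal E$.

(c) It returns a subspace with $\hat g_k\in\mathcal S_k\subset\mathcal E$.

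The subspace (2.3) has width $0$ for every $m$. So does every deterministic choice within the span of past approximate gradients and steps. Adding an approximate Newton direction and $r$ negative-curvature directions, computed from the available values, gives width $r+1$. An evaluation of $f$ at any further point costs at most one picked vector.

## 3 Worst-case complexity with limited memory subspaces

From now on, the constants in $O(\cdot)$ are absolute.

**Proposition 3.1.** *Suppose that each $\mathcal S_k$ in Algorithm 2.1 contains (2.3), that $\eta\delta_0^2\le\Delta$, and that $\Gamma\ge2$. Put $\theta=\alpha^2+1/(m+1)$. In the three cases of Table 1, $K_\epsilon$ is respectively*
$$O\big((1+\alpha^2)\Gamma\big),\qquad O\big((1+\alpha)\sqrt\theta\,\Gamma+\Gamma^{2/3}\big),\qquad O\big((\theta\kappa+\sqrt\kappa)\log\Gamma\big).$$
*In particular, $K_\epsilon=O(B)$ if $m+1\ge\alpha^{-2}$. The only property of $\hat g_k$ needed is (2.1).*

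**Proof.** (a) *A potential.* Let $\Phi_k=f_k-f_*+\eta\delta_k^2/6$, so that $\Phi_0\le7\Delta/6$. The difference $\Phi_k-\Phi_{k+1}$ equals $f_k-f_{k+1}-\eta\delta_k^2/2$ after a success and $f_k-f_{k+1}+\eta\delta_k^2/8$ after a failure. In both cases,
$$2(f_k-f_{k+1})+\eta\delta_k^2\le8(\Phi_k-\Phi_{k+1}). \tag{3.1}$$
Let $P_k$ be the orthogonal projector onto $\mathcal S_k$. Comparing $x_{k+1}$ with $x_k-P_kg_k/L$ gives $\|P_kg_k\|^2\le2L(f_k-f_{k+1})$. By (2.1), we also have $\|g_k-P_kg_k\|\le\zeta\delta_k$. Hence $\|g_k\|^2\le8(1+\alpha^2)L(\Phi_k-\Phi_{k+1})$, and summation yields
$$K_\epsilon\le k+8(1+\alpha^2)L\Phi_k/\epsilon^2\quad\text{for every }k. \tag{3.2}$$
Taking $k=0$ proves the nonconvex bound. In the rest of the proof, $f$ is convex.

(b) *A block of iterations.* Consider the indices $j=i,\dots,i+M-1$, where $M\le m+1$. For $j>i$, the gradient $g_j$ is orthogonal to $\mathcal S_{j-1}$, and hence to $\hat g_i,\dots,\hat g_{j-1}$ and $x_j-x_i$.

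Let $v_j$ be the projection of $g_j$ onto $\operatorname{span}\{\hat g_i,\dots,\hat g_j\}\subset\mathcal S_j$. Then $v_j$ is also orthogonal to $\hat g_i,\dots,\hat g_{j-1}$, so the vectors $v_j$ are mutually orthogonal. Moreover,
$$\|v_j\|^2\le2L(f_j-f_{j+1}),\qquad\|g_j-v_j\|\le\zeta\delta_j.$$
The Cauchy–Schwarz inequality and (3.1) give
$$\Big\|\sum_jg_j\Big\|\le\Big(\sum_j\|v_j\|^2\Big)^{1/2}+\zeta\sum_j\delta_j\le\sqrt{8L(1+\alpha^2M)(\Phi_i-\Phi_{i+M})}.$$
For any minimizer $x_*$, we have $f_j-f_*\le\langle g_j,x_j-x_*\rangle=\langle g_j,x_i-x_*\rangle$. Therefore
$$\Big(\sum_j(f_j-f_*)\Big)^2\le8L\|x_i-x_*\|^2(1+\alpha^2M)(\Phi_i-\Phi_{i+M}). \tag{3.3}$$

(c) *Contraction.* Suppose that each $x_j$ with $j\ge k$ is within distance $r>0$ of a minimizer, and put $b=Lr^2/\Phi_k$. We claim that
$$\Phi_{k+t+1}\le\tfrac23\Phi_k\quad\text{for }t=\lceil22\theta b+5\sqrt b\,\rceil. \tag{3.4}$$
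Suppose otherwise. For $k\le j\le k+t$, inequality (3.1) gives
$$f_j-f_*\ge\Phi_{j+1}-\tfrac13(\Phi_j-\Phi_{j+1})>\tfrac23\Phi_k-\tfrac19\Phi_k>\tfrac12\Phi_k.$$
Let $M=\min\{m+1,t\}$. The range $k,\dots,k+t-1$ contains at least $t/(2M)$ disjoint blocks of length $M$. On one of them, $\Phi$ decreases by less than $2M\Phi_k/(3t)$. For this block, (3.3) yields
$$t<\tfrac{64}3(\alpha^2+1/M)\,b\le22(\theta+1/t)\,b.$$
Thus $t<22\theta b+\sqrt{22b}$, a contradiction.

(d) *Counting.* If $f$ is strongly convex, take $r^2=2\Phi_k/\mu$, so that $b=2\kappa$. After $O(\log\Gamma)$ applications of (3.4), we have $\Phi_k\le\epsilon^2/L$. Then (3.2) gives the result, since $1+\alpha^2\le\theta\kappa+\sqrt\kappa$.

In the convex case, take $r=R$. Since $\Delta\le LR^2/2$, we have $b\ge1$, and each application of (3.4) multiplies $b$ by at least $3/2$. For any $\bar b>0$, we therefore reach $\Phi_k\le LR^2/\bar b$ within $O(\theta\bar b+\sqrt{\bar b})$ iterations. Put $\Lambda=(1+\alpha)\Gamma$ and $\bar b=\min\{\Lambda/\sqrt\theta,\Lambda^{4/3}\}$. By (3.2),
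$$K_\epsilon=O\big(\theta\bar b+\sqrt{\bar b}+\Lambda^2/\bar b\big)=O\big(\sqrt\theta\,\Lambda+\Lambda^{2/3}\big).$$
Finally, $\Lambda^{2/3}\le2\Gamma^{2/3}$ if $\alpha\le1$, and $\Lambda^{2/3}\le\sqrt\theta\,\Lambda$ if $\alpha>1$. ∎

## 4 A lower bound for general subspace rules

More memory removes the term $1/(m+1)$ from $\theta$. We now show that neither memory nor additional directions can remove $\alpha^2$.

**Assumption 4.1.** Either Step 1 uses central differences, or it uses forward differences and the rule ensures $\hat g_{k-1},s_{k-1}\in\mathcal S_k$ for $k\ge1$.

The second alternative covers (2.3) for every $m\ge1$, with arbitrary augmentation.

**Theorem 4.1.** *Let $\eta\le L$ and $\kappa=L/\mu\ge200$, and suppose that*
$$T:=10^{-10}(\alpha^2\kappa+\sqrt\kappa)\ge2.$$
*Let $N\ge1$ and $n\ge\max\{400\alpha^2\kappa,\ 10(d+1)(N+1)\}$. Fix $x_0$, $\delta_0$ and a rule of width $d$, and let Assumption 4.1 hold. Then there is a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient and $\Delta=T\eta\delta_0^2$ on which Algorithm 2.1 yields*
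$$f_k-f_*=\Big(1-\frac1T\Big)^k\Delta,\qquad\|g_k\|^2\ge\frac{L(f_k-f_*)}{32T}\qquad(0\le k\le N). \tag{4.1}$$

The idea is to split each gradient into two parts. One leads to the next iterate and offers only a small decrease. The other lies along the direction to the solution. We spread the second part evenly over the coordinates and let the truncation error cancel it exactly. The small decreases keep $\delta_k$ large enough for this cancellation to continue.

### 4.1 Prescribing the iterates

Set
$$\lambda=L/2,\qquad\sigma=\sqrt{\mu\lambda}/4,\qquad\rho=\sqrt{1-1/T},\qquad\ell_k=\rho^k\delta_0\sqrt{\eta/\mu}.$$
Let $\chi=1$ if $\alpha^2\kappa\ge\sqrt\kappa$, and let $\chi=0$ otherwise. Our hypotheses imply $\mu\le\lambda/100$, $\sigma\ge2\mu$, $\rho^2\ge1/2$, and
$$T\le2\cdot10^{-10}\alpha^2\kappa\ \text{ if }\chi=1,\qquad 2\mu T\le\sigma\ \text{ if }\chi=0. \tag{4.2}$$

By a *frame* we mean an orthonormal system $w_0,\dots,w_{N+1}$ with $w_0=(1,\dots,1)/\sqrt n$. It will be chosen in Subsection 4.3. Given a frame, define
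$$z_k=\sum_{j=k}^N\ell_jw_j+\sqrt T\,\ell_{N+1}w_{N+1},\qquad x_*=x_0-z_0,\qquad x_k=x_*+z_k$$
for $0\le k\le N+1$. Then $\|z_k\|^2=T\ell_k^2$. For $0\le k\le N$, we have $x_{k+1}=x_k-\ell_kw_k$, and we put
$$g_k=\sigma\ell_kw_k+u_k,\qquad u_k=2\chi\mu z_{k+1}. \tag{4.3}$$
We will show that these are the iterates and gradients of the algorithm.

**Lemma 4.2.** *To every frame we can assign a $\mu$-strongly convex function $F$ with $(\lambda+\mu)$-Lipschitz gradient and the following properties.*

(a) *The minimizer of $F$ is $x_*$, and $F(x_*)=0$.*

(b) *If $0\le k\le N$ and $\|v\|\le\ell_k/(2\kappa)$, then*
$$F(x_k+v)=\mu T\ell_k^2+\langle g_k,v\rangle+\tfrac12(\lambda+\mu)\|v\|^2.$$

(c) *For fixed $v$, the value $F(x_0+v)$ depends on the frame only through the numbers $\langle v,w_j\rangle$.*

**Proof.** Let
$$a_k=g_k-\mu z_k=(\sigma-2\chi\mu)\ell_kw_k+(2\chi-1)\mu z_k.$$
Add an index $*$, regarded as larger than $N$, with $z_*=a_*=0$ and $\ell_*=0$. For $j\in\{0,\dots,N,*\}$, put
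$$y_j=z_j-\frac{a_j}\lambda,\qquad\gamma_j=\frac\mu2\|z_j\|^2-\frac{\|a_j\|^2}{2\lambda}.$$
Define
$$H(y)=\max_j\Big\{\gamma_j+\langle a_j,y-y_j\rangle+\frac{\mu\ell_j}4\|y-y_j\|\Big\},$$
$$F(x_*+z)=\frac\mu2\|z\|^2+\min_y\Big\{H(y)+\frac\lambda2\|z-y\|^2\Big\}.$$
The last term is the Moreau envelope of a convex function. It is convex, and its gradient is $\lambda$-Lipschitz and equals $\lambda(z-y)$ at the minimizing $y$. This gives the convexity and smoothness of $F$.

We claim that $H(y_i)=\gamma_i$ for all $i$. Fix $i\ne j$ and let $D=\|z_i-z_j\|$. By construction,
$$D^2=\big|\|z_i\|^2-\|z_j\|^2\big|,\qquad D\ge\max\{\ell_i,\ell_j\}.$$
Consider
$$Q=\tfrac\mu2(\|z_i\|^2-\|z_j\|^2)+\langle a_j,z_j-z_i\rangle.$$
If $i<j$, the inner product vanishes. If $i>j$, it equals
$$\sigma\ell_j^2+2\chi\mu(D^2-\ell_j^2)-\mu D^2\ \ge\ \mu D^2.$$
Here we used $\sigma\ge2\mu$ when $\chi=1$, and $\sigma\ell_j^2\ge2\mu T\ell_j^2\ge2\mu D^2$ when $\chi=0$. In all cases, $Q\ge\mu D^2/2$.

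Furthermore, $\|a_i-a_j\|\le(\sqrt2\sigma+\mu)D\le\sqrt{\mu\lambda}\,D/2$, so that $\|y_i-y_j\|\le3D/2$. Consequently,
$$\gamma_i-\gamma_j-\langle a_j,y_i-y_j\rangle=Q-\frac{\|a_i-a_j\|^2}{2\lambda}\ge\frac38\mu D^2\ge\frac{\mu\ell_j}4\|y_i-y_j\|,$$
which proves the claim.

It follows that $\partial H(y_i)$ contains the ball with center $a_i$ and radius $\mu\ell_i/4$. Let $z=z_i+v$ with $\|v\|\le\ell_i/(2\kappa)$. Then $\lambda(z-y_i)=a_i+\lambda v$ lies in this ball, so $y_i$ attains the minimum defining $F$. Substitution gives (b), and the case $i=*$ gives (a).

For (c), take two frames having the same inner products with $v$. Some orthogonal map fixes $v$ and carries one frame to the other. The construction commutes with this map when $x_0$ is taken as the origin. ∎

### 4.2 Hiding the solution from the differences

We intend the approximate gradients to be
$$\hat g_k=\sigma\ell_kw_k+\beta_kw_0, \tag{4.4}$$
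where $\beta_k=(\lambda+\mu)h_k\sqrt n/2$ for forward differences and $\beta_k=0$ for central differences. The intended decrease is $F(x_k)-F(x_{k+1})=\mu\ell_k^2$. Neither this decrease nor the norm of (4.4) depends on the frame. We may therefore define all $\delta_k$ and $h_k=\tau\delta_k$ in advance, by applying Step 4 to these data.

Let $q_k=\delta_k/(\rho^k\delta_0)$. Since $\eta\le L$,
$$\mu\ell_k^2=\frac{\eta\delta_k^2}{q_k^2},\qquad\|\hat g_k\|\ge\sigma\ell_k=\sqrt{\frac{\eta L}{32}}\,\frac{\delta_k}{q_k}\ge\frac{\eta\delta_k}{6q_k}. \tag{4.5}$$
A success requires $q_k\le1$ and gives $q_{k+1}=2q_k/\rho\in[q_k,3]$. A failure requires $q_k>1/6$ and gives $q_{k+1}=q_k/(2\rho)\in[1/12,q_k]$. As $q_0=1$, we obtain $1/12\le q_k\le3$. By (2.2), this means
$$\frac{\alpha\ell_k}{6\sqrt{n\kappa}}\le h_k\le\frac{6\alpha\ell_k}{\sqrt{n\kappa}}. \tag{4.6}$$

Let $\psi(v)=\max\{1-4\|v\|^2,0\}^2$. This function is supported in the ball of radius $1/2$, it satisfies $\psi(0)=1$, and its gradient is $32$-Lipschitz. Our objective is
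$$f(x)=F(x)-\sum_{k=0}^{N-1}\sum_{i=1}^n\sum_{s=\pm1}s\,h_k(u_k)_i\,\psi\Big(\frac{x-x_k}{h_k}-se^i\Big). \tag{4.7}$$
We call the summands *bumps*.

The bumps with index $k$ have disjoint supports, which avoid $x_k$ and lie within distance $3h_k/2$ of it. By (4.6) and $n\ge400\alpha^2\kappa$, we have $3h_k/2<\ell_k/(2\kappa)$. These supports thus lie inside the ball of Lemma 4.2(b). The balls for different $k$ are disjoint and exclude $x_*$, because $\|z_i-z_j\|\ge\max\{\ell_i,\ell_j\}$.

Hence $f$ and $F$ have the same values and gradients at $x_0,\dots,x_N,x_*$. Moreover,
$$f(x_k\pm h_ke^i)=\mu T\ell_k^2\pm h_k\sigma\ell_k(w_k)_i+\tfrac12(\lambda+\mu)h_k^2\qquad(k<N). \tag{4.8}$$
The vector $u_k$ has disappeared from the sampled values, and Step 1 at $x_k$ returns (4.4).

**Lemma 4.3.** *Suppose that the frame satisfies*
$$\|z_{k+1}\|_\infty\le25\,\ell_k\sqrt{T/n}\qquad(0\le k<N). \tag{4.9}$$
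*Then $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $f_*=f(x_*)=0$.*

**Proof.** If $\chi=0$, then $f=F$. If $\chi=1$, then (4.9), (4.2) and (4.6) give
$$\|u_k\|_\infty\le\frac{50\mu\sqrt T\,\ell_k}{\sqrt n}\le\frac{\mu\alpha\sqrt\kappa\,\ell_k}{768\sqrt n}\le\frac{Lh_k}{128}.$$
The Hessian of each bump therefore has norm at most $32\|u_k\|_\infty/h_k\le L/4$ almost everywhere. On its support, $\nabla^2F=(L/2+\mu)I$. Thus $\nabla f$ is Lipschitz and $\mu I\preceq\nabla^2f\preceq LI$ almost everywhere, which proves the first assertion. The second follows from $\nabla f(x_*)=0$. ∎

We must also control what the rule learns from the explored space. For a subspace $\mathcal V$, let
$$I(\mathcal V)=\{i:\operatorname{dist}(e^i,\mathcal V)\le1/2\}.$$
The squared norms of the projections of $e^1,\dots,e^n$ onto $\mathcal V$ sum to $\dim\mathcal V$. Hence $|I(\mathcal V)|\le\frac43\dim\mathcal V$.

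**Lemma 4.4.** *Fix $k<N$, vectors $w_0,\dots,w_k$, and a subspace $\mathcal V$ containing them. Consider the frames beginning with these vectors whose remaining vectors are orthogonal to $\mathcal V$ and vanish on $I(\mathcal V)$. They all give the same restriction of $f$ to $x_0+\mathcal V$.*

**Proof.** For $F$, this is Lemma 4.2(c). Consider a bump centered at $x_j\pm h_je^i$.

If $i\in I(\mathcal V)$, its coefficient is a fixed multiple of $(z_{j+1})_i=\sum_{l=j+1}^k\ell_l(w_l)_i$. This vanishes for $j\ge k$. For $j<k$, both the coefficient and the center are determined by $w_0,\dots,w_k$.

If $i\notin I(\mathcal V)$, its support misses $x_0+\mathcal V$. Indeed, for $j\le k+1$ we have $x_j\in x_0+\mathcal V$, so the center is more than $h_j/2$ away from this affine space. For $j>k+1$, the component along $w_{j-1}$ shows that $\operatorname{dist}(x_j,x_0+\mathcal V)\ge\ell_{j-1}>3h_j/2$. ∎

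### 4.3 Choosing the frame against the rule

**Proof of Theorem 4.1.** (a) *The selection.* We simulate iterations $0,\dots,N-1$ and choose $w_k$ just before iteration $k$. The vectors $w_N$ and $w_{N+1}$ are chosen at the end. At each moment, $\mathcal V$ denotes the span of the frame vectors chosen and the vectors picked by the rule so far. It contains the explored space by (4.4).

Let $\bar k$ be the largest multiple of $\lceil T\rceil$ not exceeding $k$, and put
$$J_k=\{i:|(x_k-x_{\bar k})_i|\ge2\ell_{\bar k}\sqrt{T/n}\}.$$
This set depends only on $w_0,\dots,w_{k-1}$. Since $\|x_k-x_{\bar k}\|^2\le T\ell_{\bar k}^2$, it has at most $n/4$ elements.

For $k\ge1$, let $\mathcal U$ be the space of vectors that are orthogonal to $\mathcal V$ and vanish on $I(\mathcal V)\cup J_k$. At this moment $\dim\mathcal V\le(d+1)(N+1)\le n/10$, so
$$\dim\mathcal U\ge n-\frac n{10}-\frac{2n}{15}-\frac n4\ge\frac n2.$$
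A vertex of the polytope $\mathcal U\cap[-1,1]^n$ has at least $\dim\mathcal U$ coordinates equal to $\pm1$. We let $w_k$ be such a vertex, normalized. Then $\|w_k\|_\infty\le\sqrt{2/n}$, a bound that $w_0$ also satisfies.

In iteration $k$, we report the sampled values (4.8). Whenever the rule examines $f$ on the explored space, we report the restriction given by Lemma 4.4. We then report $x_{k+1}$ as the next iterate. Since $\mathcal V$ and $I(\mathcal V)$ only grow, all reported values agree with the function $f$ of the final frame.

(b) *Verification of (4.9).* In passing from $x_k$ to $x_{k+1}$, the coordinates in $J_k$ do not move. The others move by at most $\ell_k\sqrt{2/n}\le\ell_{\bar k}\sqrt{T/n}$. By induction,
$$\|x_{k+1}-x_{\bar k}\|_\infty\le3\ell_{\bar k}\sqrt{T/n}\qquad(0\le k\le N).$$
Write
$$z_{k+1}=(x_{k+1}-x_{\bar k})+(x_{\bar k}-x_{N+1})+z_{N+1},$$
and split the middle term at the multiples of $\lceil T\rceil$. Since $\rho^{\lceil T\rceil}\le e^{-1/2}$,
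$$\|z_{k+1}\|_\infty\le\Big(3+\frac3{1-e^{-1/2}}+\sqrt2\Big)\ell_{\bar k}\sqrt{T/n}\le12.5\,\ell_{\bar k}\sqrt{T/n}.$$
Also $\ell_{\bar k}\le2\ell_k$, because $k-\bar k\le T$ and $\rho^T\ge1/2$. This proves (4.9), so Lemma 4.3 applies.

(c) *The simulation is the actual run.* Suppose that the run on $f$ agrees with the simulation up to $x_k$ and $\delta_k$, where $k<N$. The rule is deterministic and receives the same information, so it returns the same $\mathcal S_k$.

We claim that $w_k\in\mathcal S_k$. For central differences, and for $k=0$, this follows at once from (4.4). For forward differences and $k\ge1$, Assumption 4.1 gives $w_0\in\mathcal S_k$. Indeed, $\hat g_0$ is a nonzero multiple of $w_0$, and for $k\ge2$ so is $\hat g_{k-1}+\sigma s_{k-1}$. The claim again follows from (4.4).

Thus $x_{k+1}\in x_k+\mathcal S_k$. The gradient $g_{k+1}$ lies in $\operatorname{span}\{w_j:j>k\}$, which is orthogonal to $\mathcal S_k$. Hence $x_{k+1}$ is the unique solution of the subproblem, and Step 4 returns the prescribed $\delta_{k+1}$.

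Finally, $f_k-f_*=\mu T\ell_k^2=\rho^{2k}T\eta\delta_0^2$ and $\|g_k\|^2\ge\sigma^2\ell_k^2=\mu L\ell_k^2/32$. These give (4.1). ∎

### 4.4 Solving the subproblem inexactly

The analysis in [13] assumes only (2.1) about the approximate gradients. In that setting, the lower bound needs neither Assumption 4.1 nor exact subproblem solutions. We say that a solver is *$\omega$-accurate* if it always obtains at least the fraction $1-\omega$ of the largest decrease available in the subspace.

**Proposition 4.5.** *Let $\zeta>0$ be arbitrary and $\alpha=\zeta/\sqrt{\eta L}$. Take $\eta,\kappa,T,N$ as in Theorem 4.1, and let $n\ge10(d+1)(N+1)$ and $\omega\le10^{-4}\min\{1,\alpha^2\}$. Fix $x_0$, $\delta_0$, a rule of width $d$, and a deterministic $\omega$-accurate solver that uses the same information as the rule. Then there are a frame and approximate gradients obeying (2.1) such that the iterates $\tilde x_k$ generated on $F$ satisfy*
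$$F(\tilde x_k)\ge F(x_k),\qquad\|\nabla F(\tilde x_k)\|\ge0.8\,\|g_k\|\qquad(0\le k\le N),$$
*where $x_k$ and $g_k$ are those of Subsection 4.1.*

**Proof.** Choose each $w_k$ orthogonal to the current $\mathcal V$, as before, and return
$$\hat g_k=\sigma(\tilde x_k-x_{k+1})=\sigma\ell_kw_k+\sigma(\tilde x_k-x_k).$$
By Lemma 4.2(c), the values of $F$ on the explored space do not depend on later choices. The point $x_{k+1}$ belongs to $\tilde x_k+\mathcal S_k$, and it minimizes $F$ there because $g_{k+1}\perp\mathcal S_k$.

The excess $\xi_k=F(\tilde x_k)-F(x_k)$ therefore satisfies $\xi_0=0$ and
$$0\le\xi_{k+1}\le\omega(\xi_k+\mu\ell_k^2).$$
Since $\ell_k^2\le2\ell_{k+1}^2$, induction gives $\xi_k\le4\omega\mu\ell_k^2$.

The vector $\tilde x_k-x_k$ is orthogonal to $w_k$ and $g_k$. The standard inequalities for smooth strongly convex functions thus yield
$$\|\tilde x_k-x_k\|^2\le\frac{2\xi_k}\mu\le8\omega\ell_k^2,\qquad\|\nabla F(\tilde x_k)-g_k\|^2\le2L\xi_k\le8\omega L\mu\ell_k^2.$$
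The second bound is at most $256\,\omega\|g_k\|^2$, which proves the assertion about the gradient norms.

It remains to check (2.1). We have $\|\hat g_k\|\ge\sigma\ell_k$, and the decrease is at least $(1-\omega)\mu\ell_k^2$. As in (4.5), an iteration with $q_k\le1/6$ is successful, so $q_k\ge1/12$ throughout. Using (4.2), we conclude that
$$\|\hat g_k-\nabla F(\tilde x_k)\|\le\big(4\sqrt\omega+2\chi\sqrt{T/\kappa}\big)\sqrt{L\mu}\,\ell_k\le\frac\alpha{12}\sqrt{L\mu}\,\ell_k\le\zeta\delta_k.\qquad∎$$

### 4.5 Evaluation complexity and the difference step

**Corollary 4.6.** *There are absolute constants $c,C>0$ with the following property. Take a row of Table 1, and let $\eta\le L$ and $\Gamma\ge C$. In the strongly convex case, also let $\kappa\ge C$ and $\Gamma\ge\kappa^2$. Suppose that $n\ge400(d+1)B$. Fix $x_0$, $\delta_0$ and a rule of width $d$, and let Assumption 4.1 hold. Then there are a function in the class and a tolerance $\epsilon$, with this value of $\Gamma$ and with $\eta\delta_0^2\le\Delta$, for which Algorithm 2.1 has*
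$$K_\epsilon\ge cB.$$
*The same conclusion holds in the setting of Proposition 4.5, without Assumption 4.1.*

**Proof.** Write $\bar T=\alpha^2\kappa+\sqrt\kappa$ and consider $\kappa\ge\kappa_0=4\cdot10^{20}$, so that $T\ge2$. By (4.1) and strong convexity,
$$\|g_k\|^2\ge L(f_k-f_*)\max\Big\{\frac1{32T},\frac2\kappa\Big\}\ge\frac{(1+\alpha^2)L(f_k-f_*)}{\bar T}. \tag{4.10}$$

(a) *The first two rows.* Take $N=\lfloor T\rfloor$ and $\epsilon^2=(1+\alpha^2)L\Delta/(8\bar T)$. For $k\le N$, we have $f_k-f_*\ge\Delta/4$, and hence $\|g_k\|^2\ge2\epsilon^2$. Thus $K_\epsilon>T$.

In the first row, $\Gamma=8\bar T/(1+\alpha^2)$ and $B=8\bar T$. In the second row, we may take $R^2=2\Delta/\mu$, which gives $\Gamma^2=16\kappa\bar T/(1+\alpha^2)$. Then
$$4\alpha^2\kappa\le(\alpha+\alpha^2)\Gamma\le\sqrt{32}\,\bar T,\qquad\Gamma^2\le16\bar T^3.$$
If $\alpha^2\kappa<\sqrt\kappa$, we also have $\Gamma^2\ge2\bar T^3$. It follows that $\bar T\le B\le9\bar T$.

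In both rows, $\Gamma$ is a continuous unbounded function of $\kappa$ whose value at $\kappa_0$ is at most $8\kappa_0$. Every $\Gamma\ge8\kappa_0$ is therefore attained.

(b) *The third row.* Take $N=\lfloor(T/4)\log\Gamma\rfloor$ and $\epsilon^2=L\Delta/\Gamma$. For $k\le N$, we have $(1-1/T)^k\ge e^{-2k/T}\ge\Gamma^{-1/2}$. By (4.10),
$$\|g_k\|^2\ge\frac{2L\Delta}{\kappa\sqrt\Gamma}\ge2\epsilon^2.$$
Thus $K_\epsilon>(T/4)\log\Gamma$.

In all rows, $\alpha^2\kappa\le B$ and $N+1\le B$, so the dimension conditions hold. Since $2\cdot0.8^2>1$, the argument also applies to Proposition 4.5. ∎

Within the scope of Corollary 4.6, we draw three conclusions.

(a) **The bounds of [13] are sharp.** Fix $L$, $\eta$, $d$ and the accuracy ratio, and also $\kappa$ in the third row. Let $\tau=n^{-p}$ with $0<p\le1/2$. Then $B$ has order $n^{1-2p}$, and the dimension condition holds for large $n$. Step 1 alone costs order $n^{2-2p}$ function values in each class, which is the count in [13]. The factors $\Gamma$ and $\log\Gamma$ likewise match the dependence on $\epsilon$ stated there.

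(b) **Acceleration needs a shorter difference step.** A bound $O(\sqrt\kappa\log\Gamma)$ is attainable exactly when
$$\tau=O\big(\sqrt{\eta/L}\;n^{-1/2}\kappa^{-1/4}\big).$$
The choice $\tau=n^{-1/2}$ of [13] gives $\alpha\ge1/2$ and forces at least order $\kappa\log\Gamma$ iterations.

(c) **Memory saturates at $\alpha^{-2}$.** Further memory, Newton directions and negative-curvature directions can improve the worst case only by a constant factor.

Our constants are crude, so these conclusions concern orders of growth. We do not treat randomized rules or solvers that stop far from the subspace minimum. Nor do we treat actual forward differences when the subspace omits $\hat g_{k-1}$ or $s_{k-1}$. The conjugate-gradient subspace of [13] is thus covered only for central differences and in the setting of Proposition 4.5.

## 5 Historical remarks

Iterated-subspace minimization is due to Conn, Gould, Sartenaer and Toint [4]. For exact gradients, the lower bounds of order $\sqrt\kappa\log(1/\epsilon)$ and $L\Delta/\epsilon^2$ are known [10, 2]. The main new content of Table 1 is its dependence on $\alpha$.

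The closest work is that of Kuruzov, Dorofeev and Gasnikov [7], who use exact gradients. They prove a lower bound of order $(\kappa/m)\log(1/\epsilon)$ for short windows of length $m$. They also show that a window of order $\sqrt\kappa$, or logarithmically many aggregated directions, restores acceleration. Their examples, like ours, make each new gradient orthogonal to the whole search space. Their lower bounds concern memories fixed in advance. Theorem 4.1 allows adaptive rules with unlimited memory and directions outside the gradient span, so it also applies to their accelerated subspaces when these are built from the central differences of Algorithm 2.1.

For gradients with relative error, Kornilov et al. [6] retain acceleration when the error is $O(\kappa^{-1/2})$. Vasin and Gasnikov [12] show that a fixed relative error rules out the fully accelerated rate for the gradient methods that they consider. In the example of Theorem 4.1 the relative error is $O(\alpha)$, and any fixed $\alpha>0$ removes acceleration entirely, even though exact function values are available. Kuruzov and Stonyakin [8] analyze subspace minimization under a bounded absolute gradient error.

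Several of our tools are borrowed. Summing orthogonal gradients, as in Section 3, goes back to Nemirovski; see [10, 9]. Potentials of the form $f_k+c\delta_k^2$ are common in trust-region analysis [3]. The adaptive choice of the frame is a resisting oracle [10]. Lemma 4.2 adapts smooth convex interpolation [11] and its use in lower bounds [5], with conical terms added to create curvature near the iterates. Choosing vertices and freezing coordinates are devices from discrepancy theory [1].
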